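\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tp}{top}

\begin{document}
\title{Group Testing with Large Pools of Fixed Size\\ and the Erd\H{o}s--Hanani Problem for Slowly Growing Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population of $n$ items contains exactly $d$ defective ones, which are to be found by sequentially testing subsets of exactly $k$ items. The least number of tests that always suffices is denoted by $M^{[k]}(d,n)$. When $k$ is close to $n$, most of the work lies in finding one subset free of defectives. This amounts to covering all $d$-subsets of an $n$-set by blocks of size $b=n-k$, a problem of Erd\H{o}s and Hanani which R\"odl solved asymptotically for fixed $b$ and $d$.

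We construct explicit coverings and packings whose sizes are within a factor $1\pm\varepsilon$ of the counting bound whenever $n\ge (b/\varepsilon)^{c_0(b-d)^5/\varepsilon}$, where $c_0$ is an absolute constant. Thus R\"odl's theorem holds uniformly for $d<b\le(\ln n)^c$, for any fixed $c<1/5$. For $d=b/2$ the nibble method reaches only $b=O(\ln\ln n)$. It also follows that constant weight codes of fixed distance and weight $n^{o(1)}$ asymptotically attain the Johnson bound. For group testing we obtain
\[
M^{[k]}(d,n)\sim \frac nk+d\log_2 n+\binom nd\Big/\binom{n-k}{d}
\]
when $d\le(\ln n)^{1/12}$ and $d\le n-k=o(n/d^3)$, and for every $k\le n-d$ when $d\ln(2d)=o(\ln\ln n)$.
\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's scheme for screening pooled blood samples \cite{Dor}. In its combinatorial form \cite{DH}, exactly $d$ out of $n$ items are defective, and a test on a subset (a \emph{pool}) is positive if the subset contains a defective item and negative otherwise. A sequential algorithm chooses each pool after seeing the earlier outcomes, and it is judged by its worst case. If all pools are allowed, then $\log_2\binom nd+O(d)$ tests are necessary and sufficient \cite{DH}.

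Cariolaro, Shen and Zhang \cite{CSZ} asked for the optimal number of tests $M^{[k]}(d,n)$ when every pool must have exactly $k$ items. They studied the cases $d=1$ and $k=2$, and showed that $M^{[n-d]}(d,n)=\binom nd-1$. Small pools behave much as in the model where $k$ is only an upper bound on the size, for which about $n/k+d\log_2k$ tests suffice \cite{Geb}. Large pools are what distinguishes the model of \cite{CSZ}: no small set can be examined until some pool has tested negative.

Throughout the paper we put
\[
b=n-k,\qquad r=b-d,\qquad \Lambda=\Lambda(n,b,d)=\binom nd\Big/\binom bd .
\]
Let $C(n,b,d)$ be the least number of $b$-subsets (\emph{blocks}) of an $n$-set such that every $d$-subset lies in at least one block. Let $P(n,b,d)$ be the largest number such that every $d$-subset lies in at most one block. Counting gives $P\le\Lambda\le C$. A list of pools is sure to contain a negative one precisely when the complements of the pools form a covering. So, to evaluate $M^{[k]}(d,n)$ for large $k$, one has to evaluate $C(n,b,d)$.

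Erd\H{o}s and Hanani \cite{EH} conjectured that $P\sim C\sim\Lambda$ for fixed $b$ and $d$. R\"odl \cite{Rod} proved this by the nibble method, and Kuzjurin \cite{Ku2} later gave explicit constructions. The nibble works in a hypergraph with edges of size $\binom bd$, and its versions for growing edge size \cite{ABKV} need $\binom bd=O(\ln n)$. For $d=b/2$ this requires $n$ to be doubly exponential in $b$. Algebraic constructions apply when $d$ is very small compared with $b$ \cite{GKPS,Ku1}, and to packings with $r=1$ \cite{GS} or, for special $n$ through the Preparata codes, with $r=2$. In general, the greedy covering \cite{ES} loses a factor $1+\ln\binom bd$, and the packing of Graham and Sloane \cite{GS} loses a factor of about $r!$.

Our main result, Theorem \ref{main}, removes both losses:
\[
P(n,b,d)\sim C(n,b,d)\sim\Lambda\qquad\text{whenever}\quad r^5\ln b=o(\ln n).
\]
Thus a ground set of size $\exp(b^{5+o(1)})$ suffices for every $d<b$. For fixed $r$ and any fixed accuracy, a ground set of size polynomial in $b$ suffices. We then prove the formula
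\begin{equation}\label{formula}
M^{[k]}(d,n)=(1+o(1))\Bigl(\frac nk+d\log_2n+\Lambda\Bigr)
\end{equation}
in the ranges listed in Theorem \ref{testing}. These include every feasible $k$ when $d\ln(2d)=o(\ln\ln n)$. Some restriction is needed, since \eqref{formula} fails for $k=n/2$ and $d=\lceil2\log_2\ln n\rceil$.

The construction has the general form of the block spreading of Wilson \cite{Wil} and Blanchard \cite{Bla}. One starts from a design in which each $d$-set lies in many blocks, replaces every point by a vector space, and separates those blocks by linear conditions. The price is the dimension of the vector space, which for an arbitrary labelling of the blocks grows with the number of $d$-sets involved. The new ingredient is a labelling built from few products, together with an interpolation identity which realizes each product in a single coordinate. The dimension then depends only on $r$ and the accuracy, and does so polynomially.

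\section{Preliminary results}

We assume that $d\ge1$ and $1\le k\le n-d$, since larger pools are always positive. Asymptotic notation refers to $n\to\infty$, with the other parameters allowed to depend on $n$, and all implied constants are absolute. A set with no defective item is called \emph{pure}.

Blocks with fewer than $b$ points may be used in a covering, since they can be enlarged. In particular $C(n,b,d)$, like $P(n,b,d)$, is nondecreasing in $n$. We also have
\begin{equation}\label{lam}
(n/b)^d\le\Lambda\le(en/b)^d .
\end{equation}

We use two published results. The first is the greedy bound \cite{ES}
\begin{equation}\label{greedy}
C(n,b,d)\le\Bigl(1+\ln\binom bd\Bigr)\Lambda\le b\Lambda .
\end{equation}
The second is a consequence of the theorem of Baker, Harman and Pintz \cite{BHP}: for all sufficiently large $x$, each of the intervals $[x-x^{0.6},x]$ and $[x,x+x^{0.6}]$ contains a prime.

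\begin{prop}\label{reduce}
We have
\[
C(n,b,d)-1\le M^{[k]}(d,n)\le C(n,b,d)+\lceil n/k\rceil+d\,(1+\lceil\log_2k\rceil).
\]
\end{prop}

\begin{proof}
Answer positively for as long as this is consistent. If it ever ceases to be consistent, then the complements of the pools asked so far, including the current one, form a covering. Otherwise the algorithm stops with only one $d$-set uncovered, and one more block completes a covering. This gives the first inequality.

For the second, test the complements of the blocks of a smallest covering until one is negative. We now have $k$ pure items, so any set of at most $k$ items can be tested by padding it. Repeatedly test $k$ unclassified items, or all of them if fewer remain. After a negative outcome classify them as pure. After a positive outcome find one defective item by halving. The first event occurs at most $\lceil n/k\rceil$ times and the second at most $d$ times.
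\end{proof}

\begin{prop}\label{lower}
If $d=n^{o(1)}$, then $M^{[k]}(d,n)\ge(1-o(1))(n/k+d\log_2n+\Lambda)$.
\end{prop}

\begin{proof}
Let $\eta=1/\ln n$. After $\lfloor(1-\eta)n/k\rfloor$ negative answers, at least $\eta n$ items are untested. After $\lfloor(1-\eta)\Lambda\rfloor$ positive answers, at least $\eta\binom nd$ defective sets remain possible. In both situations at least $(\eta n/d)^d$ candidates are left, so $(1-o(1))d\log_2n$ further tests are needed. Hence
\[
M^{[k]}(d,n)\ge(1-o(1))\bigl(\max\{n/k,\Lambda\}+d\log_2n\bigr).
\]
A random $d$-set misses a given pool with probability $1/\Lambda\ge1-dk/n$. Therefore $\Lambda\le2$ or $n/k\le2d$, and the smaller of the two terms is $o(d\log_2n)$.
\end{proof}

\section{The case of small $n-k-d$}

\begin{thm}\label{main}
There is an absolute constant $c_0$ with the following property. Let $1\le d<b$, $r=b-d$ and $0<\varepsilon\le1/2$. If
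\[
n\ge(b/\varepsilon)^{c_0r^5/\varepsilon},
\]
then $P(n,b,d)\ge(1-\varepsilon)\Lambda$ and $C(n,b,d)\le(1+\varepsilon)\Lambda$.
\end{thm}

\begin{proof}
It suffices to obtain the factors $1\pm O(\varepsilon)$, since we may then divide $\varepsilon$ by a constant and enlarge $c_0$. We treat the packing and the covering together. Put
\[
K=\lceil r^2/\varepsilon\rceil,\qquad \ell=K(2r+1)(r+1),
\]
and let $q>\max\{K^r,r+1\}$ be a prime, to be chosen in Step 5. The elements of
\[
W=\{1,\dots,K\}\times\F_q
\]
are called \emph{columns}, and $s$ is the \emph{class} of the column $(s,x)$. Let $m=|W|=Kq$. Products over multisets are taken with multiplicity.

\medskip\noindent
\textbf{Step 1: labelling the $r$-multisets of columns.}
Let $Z$ be a multiset of $r$ columns, with classes $s_1\le\dots\le s_r$. For $1\le s\le K+1$, let $r_s$ be the number of its elements of class less than $s$. For $1\le i\le r$ put $\gamma_i(0)=0$, and for $s\ge1$ put
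\[
\begin{array}{lll}
\gamma_i(s)=\dbinom{s+i-2}{i}, & \mu=\dbinom{K+r-1}{r} & \text{for the packing},\\[3mm]
\gamma_i(s)=\dbinom{s-1}{i}, & \mu=\dbinom Kr & \text{for the covering}.
\end{array}
\]
In both cases $1\le\mu\le K^r<q$. Let $h=\lfloor q/\mu\rfloor$ for the packing and $h=\lceil q/\mu\rceil$ for the covering.

Recall that the position of a set $\{t_1<\dots<t_r\}$ of nonnegative integers in the colexicographic order is $\sum_i\binom{t_i}{i}$. Hence $\sum_i\gamma_i(s_i)$ is a bijection onto $\{0,\dots,\mu-1\}$. Its domain is the set of all nondecreasing sequences of classes for the packing, and the set of strictly increasing ones for the covering.

Define polynomials over $\F_q$ by
\[
Q_{Z,s}(X)=\prod_{(s,x)\in Z}(X-x),\qquad Q_Z(X)=\sum_{s=1}^KX^{r_s}Q_{Z,s}(X),
\]
where the product runs over the elements of $Z$ of class $s$. The \emph{label} of $Z$ is
\[
\rho(Z)=\Bigl(h\sum_{i=1}^r\gamma_i(s_i),\;Q_Z(1),\dots,Q_Z(r)\Bigr)\in\F_q^{\,r+1}.
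\]
Let $\Xi=\{0,\dots,h-1\}\times\{0\}^r\subseteq\F_q^{\,r+1}$. We claim that
\begin{itemize}
\item[(P)] for the packing, the sets $\rho(Z)+\Xi$ are pairwise disjoint;
\item[(C)] for the covering, the sets $\rho(Z)+\Xi$ cover $\F_q^{\,r+1}$.
\end{itemize}

The polynomial $Q_{Z,s}$ is monic of degree $r_{s+1}-r_s$. Therefore
\[
Q_Z^*(X)=Q_Z(X)-\sum_{s=1}^KX^{r_{s+1}}
\]
has degree less than $r$, and its coefficients in positions $r_s,\dots,r_{s+1}-1$ are the non-leading coefficients of $Q_{Z,s}$.

For the packing we have $h\mu\le q$. The first coordinate of any element of $\rho(Z)+\Xi$ thus determines $s_1,\dots,s_r$, and hence every $r_s$. The other $r$ coordinates then determine $Q_Z^*$, hence every $Q_{Z,s}$, and hence $Z$. This proves (P).

For the covering we have $h\mu\ge q$, so any first coordinate can be obtained with strictly increasing classes. Fix such classes and write $Z=\{(s_i,x_i):1\le i\le r\}$. Then $Q_Z^*=-\sum_ix_iX^{i-1}$ runs through all polynomials of degree less than $r$ as the $x_i$ vary. So the other coordinates can be prescribed freely, which proves (C).

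\medskip\noindent
\textbf{Step 2: the label is a linear function of few products.}
Call $Z\mapsto\prod_{z\in Z}\tau(z)$, where $\tau:W\to\F_q$, a \emph{product function}. For $\theta\in\F_q$, the term $\theta^{r_s}Q_{Z,s}(\theta)$ is a product function: take $\tau(s',x)$ to be $\theta$, $\theta-x$ or $1$ according as $s'<s$, $s'=s$ or $s'>s$. So each of the last $r$ coordinates of $\rho$ is a sum of $K$ product functions.

For the first coordinate, observe that $s\le s_i$ if and only if $r_s<i$. Hence
\[
\sum_{i=1}^r\gamma_i(s_i)=\sum_{s=1}^K\ \sum_{r_s<i\le r}\bigl(\gamma_i(s)-\gamma_i(s-1)\bigr).
\]
The inner sum depends on $Z$ only through $r_s\in\{0,\dots,r\}$. Since Vandermonde matrices are invertible, it is a linear combination over $\F_q$ of the product functions $\theta^{r_s}$, $\theta=1,\dots,r+1$.

We have now written the coordinates of $\rho$ using $K(2r+1)$ terms altogether. We may assume that all coefficients are nonzero, since a zero term can be written with coefficient $1$ and $\tau=0$.

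Let $E=\F_{q^3}$, with basis $1,\omega,\omega^2$ over $\F_q$, and put $\kappa(s,x)=s\omega+x\omega^2$. For any $\tau:W\to\F_q$ and $1\le t\le r+1$, the map $\tau+t\kappa:W\to E$ is injective and nowhere zero, as its coordinates at $\omega$ and $\omega^2$ show. The polynomial $\prod_{z\in Z}(\tau(z)+Y\kappa(z))$ has degree at most $r$ in $Y$. Its finite difference of order $r+1$ therefore vanishes, that is,
\[
\prod_{z\in Z}\tau(z)=\sum_{t=1}^{r+1}(-1)^{t-1}\binom{r+1}{t}\prod_{z\in Z}\bigl(\tau(z)+t\kappa(z)\bigr).
\]
Apply this to each of the terms above. We obtain a list, possibly with repetitions, of $\ell$ injective maps $\sigma_1,\dots,\sigma_\ell:W\to E\setminus\{0\}$.

Let $V=E^\ell$. For a multiset $S$ of columns of any size, define $\Pi(S)\in V$ by $\Pi_j(S)=\prod_{v\in S}\sigma_j(v)$. Each coordinate of $\rho(Z)$ is a combination, with nonzero coefficients in $\F_q$, of its own group of coordinates of $\Pi(Z)$. These $r+1$ groups are nonempty and disjoint. Compose each combination with the map $E\to\F_q$ which takes the coefficient of $1$. This gives a \emph{surjective} $\F_q$-linear map $L:V\to\F_q^{\,r+1}$ such that
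\begin{equation}\label{linear}
L(\Pi(Z))=\rho(Z)\qquad\text{for every $r$-multiset }Z.
\end{equation}

\medskip\noindent
\textbf{Step 3: the blocks.}
The ground set is $W\times V$, of size $n_0=Kq^{3\ell+1}$. A $d$-subset is \emph{transversal} if its points lie in distinct columns.

Let $\mathcal P$ be the set of $\ell$-tuples $f=(f_1,\dots,f_\ell)$ of polynomials over $E$ of degree less than $d$. For a column $v$ put $f[v]=(f_j(\sigma_j(v)))_j\in V$. Let $\tp f\in V$ be the vector of the coefficients of $X^{d-1}$. For a multiset $B$ of $b$ columns and $f\in\mathcal P$, define
\[
[B,f]=\bigl\{\bigl(v,\;f[v]+(-1)^{d-1}\Pi(B-v)\bigr):v\in B\bigr\},
\]
where $B-v$ is $B$ with one copy of $v$ removed. This set has at most $b$ points, and exactly $b$ if $B$ has no repetitions.

Call $f$ \emph{admissible} if $L(\tp f)\in\Xi$. Since $L$ is surjective, exactly $|V|^dh/q^{r+1}$ tuples are admissible.

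Fix a transversal set $D=\{(v,y_v):v\in T\}$, where $|T|=d$. As each $\sigma_j$ is injective, there is a unique $g\in\mathcal P$ with $g[v]=y_v$ for all $v\in T$. Let $Z$ be any $r$-multiset of columns and let $B=T+Z$. For the same reason there is a unique $f\in\mathcal P$ with $D\subseteq[B,f]$. To compute it, consider the polynomial
\[
u_j(X)=\frac1X\Bigl(1-\prod_{v\in T}\Bigl(1-\frac X{\sigma_j(v)}\Bigr)\Bigr).
\]
It has degree $d-1$ and leading coefficient $(-1)^{d-1}/\Pi_j(T)$. Its value at $\sigma_j(v)$ is $1/\sigma_j(v)$ for each $v\in T$. Hence $f_j=g_j-(-1)^{d-1}\Pi_j(B)u_j$, and so
\[
\tp f=\tp g-\Pi(Z).
\]
By \eqref{linear},
\begin{equation}\label{key}
f\text{ is admissible}\iff L(\tp g)\in\rho(Z)+\Xi .
\end{equation}
Notice that $L(\tp g)$ depends only on $D$.

\medskip\noindent
\textbf{Step 4: the packing and the covering.}
For the packing, take $[B,f]$ for all $b$-sets $B$ of columns and all admissible $f$. Suppose that $[B,f]$ and $[B',f']$ contain a common $d$-set $D$. Then $D$ is transversal, with set of columns $T$, say. By \eqref{key} and (P) we have $B\setminus T=B'\setminus T$. Hence $B=B'$, and then $f=f'$. So the blocks are distinct and form a packing, and
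\begin{equation}\label{pcount}
P(n_0,b,d)\ge\binom mb\frac{|V|^dh}{q^{r+1}} .
\end{equation}

For the covering, take $[B,f]$ for all $b$-multisets $B$ and all admissible $f$. By \eqref{key} and (C), every transversal $d$-set is covered. Any other $d$-set contains one of the $n_0(|V|-1)/2$ pairs of points with a common column, and in particular $d\ge2$. By \eqref{greedy}, the $d$-sets through a given pair can be covered by at most
\[
b\,\frac{\binom{n_0-2}{d-2}}{\binom{b-2}{d-2}}\le\frac{b^3}{n_0(n_0-1)}\,\Lambda(n_0,b,d)
\]
blocks. Since $(|V|-1)/(n_0-1)\le1/m$, we get
\begin{equation}\label{ccount}
C(n_0,b,d)\le\binom{m+b-1}{b}\frac{|V|^dh}{q^{r+1}}+\frac{b^3}{m}\,\Lambda(n_0,b,d).
\end{equation}

\medskip\noindent
\textbf{Step 5: the choice of $q$.}
Put $\beta=b/\varepsilon\ge4$ and $q_0=(n/K)^{1/(3\ell+1)}$. We have $K\le\beta^2$ and $3\ell+1\le37r^4/\varepsilon$. If $c_0$ is large, the hypothesis therefore gives $q_0\ge\beta^{c_0r/40}$.

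Choose a prime $q$ with $|q-q_0|\le q_0^{0.6}$, taking $q\le q_0$ for the packing and $q\ge q_0$ for the covering. Then $n_0\le n$ in the first case and $n_0\ge n$ in the second. For large $c_0$ we have $q>\max\{K^r,r+1\}$, as required, and each of
\[
b^3/m,\qquad \mu/q,\qquad d\ell\,q_0^{-0.4},\qquad d^2/n
\]
is at most $\varepsilon$. It follows that $n_0^d=(1+O(\varepsilon))n^d$, and that both $\Lambda(n_0,b,d)$ and $\Lambda(n,b,d)$ are equal to $(1+O(\varepsilon))\,n_0^d\,r!/b!$.

The two binomial coefficients in \eqref{pcount} and \eqref{ccount} are $(1+O(\varepsilon))m^b/b!$. Also $h=(1+O(\varepsilon))q/\mu$, and $\mu=(1+O(\varepsilon))K^r/r!$ because $r^2/K\le\varepsilon$. So the right-hand sides of \eqref{pcount} and \eqref{ccount} are both
\[
(1+O(\varepsilon))\,\frac{m^b}{b!}\cdot\frac{|V|^d\,r!}{(Kq)^r}
=(1+O(\varepsilon))\,\frac{n_0^d\,r!}{b!}
=(1+O(\varepsilon))\,\Lambda(n,b,d).
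\]
Monotonicity in $n$ completes the proof.
\end{proof}

Letting $\varepsilon$ be fixed and arbitrarily small, we obtain the following extension of R\"odl's theorem. The case $r=0$ is trivial.

\begin{cor}\label{EH}
If $r^5\ln b=o(\ln n)$, then $P(n,b,d)\sim C(n,b,d)\sim\Lambda$. In particular, for each fixed $c<1/5$, this holds uniformly for $1\le d\le b\le(\ln n)^c$.
\end{cor}

Let $A(n,2r+2,w)$ be the largest size of a binary code of length $n$, constant weight $w$ and minimum distance at least $2r+2$. This number is $P(n,w,w-r)$, and the inequality $P\le\Lambda$ is then the Johnson bound in its simplest form.

\begin{cor}\label{codes}
If $1\le r<w$ and $r^5\ln w=o(\ln n)$, then
\[
A(n,2r+2,w)\sim\frac{r!\,n^{w-r}}{w!}.
\]
In particular this holds when $r$ is fixed and $r<w=n^{o(1)}$.
\end{cor}

\begin{proof}
Apply Corollary \ref{EH} with $b=w$. As $w^2=o(n)$, we have $\binom n{w-r}\sim n^{w-r}/(w-r)!$.
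\end{proof}

The construction of Graham and Sloane \cite{GS} gives $(1-o(1))n^{w-r}/w!$ in this range, so Corollary \ref{codes} recovers the whole missing factor $r!$.

\section{The case of small $d$}

We now bound $d$ and let $b$ range widely. When $b$ is much larger than $d^2$, the coverings induced by finite geometries, due to Gordon, Kuperberg, Patashnik and Spencer \cite{GKPS}, are asymptotically optimal. We include the estimates needed for growing $d$. Theorem \ref{main} supplies all smaller values of $b$.

\begin{thm}\label{allb}
If $d\le(\ln n)^{1/12}$ and $d\le b=o(n/d^3)$, then $C(n,b,d)\sim\Lambda$.
\end{thm}

\begin{proof}
By passing to subsequences, we may treat two cases separately.

\smallskip\noindent
\textbf{Case 1: $b\le(\ln n)^{0.19}$.} This is contained in Corollary \ref{EH}.

\smallskip\noindent
\textbf{Case 2: $b>(\ln n)^{0.19}$.} Put $\delta=b^{-0.45}$. Since $0.19\cdot0.45>1/12$, we have $d\delta\to0$. In particular $d\le\delta b$ for large $n$. Let $x=n/((1-2\delta)b)$, so that $x/d^3\to\infty$, and choose a prime $q\in[x,x+x^{0.6}]$. The number of linear hyperplanes of $\F_q^{\,d+1}$ is
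\[
H=\frac{q^{d+1}-1}{q-1}\sim q^d=(n/b)^d\exp\bigl(O(d\delta+dx^{-0.4})\bigr)\le(1+o(1))\Lambda .
\]

Assign to each item an independent, uniformly random vector of $\F_q^{\,d+1}$. The vectors of any $d$ items lie in some hyperplane. Let $S$ be the number of items in a given hyperplane. If $S\le b$, use these items as one block. Otherwise cover their $d$-subsets by at most $b\binom Sd/\binom bd$ blocks, using \eqref{greedy}. This gives a covering.

Summing over the $d$-subsets, the expected number of blocks of the second kind is at most
\[
H\,b\,\Lambda\,q^{-d}\,\Pr\bigl[\operatorname{Bin}(n-d,1/q)>b-d\bigr].
\]
The binomial variable has mean at most $(1-2\delta)b$, while $b-d\ge(1-\delta)b$. By the Chernoff bound, the probability is at most $\exp(-\delta^2b/3)=\exp(-b^{0.1}/3)$. The expectation is therefore $o(\Lambda)$, and some assignment gives a covering with at most $(1+o(1))\Lambda$ blocks.
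\end{proof}

We can now return to group testing.

\begin{thm}\label{testing}
Let $d=n^{o(1)}$ and $1\le k\le n-d$. Then
\[
M^{[k]}(d,n)\sim\frac nk+d\log_2n+\binom nd\Big/\binom{n-k}{d}
\]
under any one of the following conditions:
\begin{itemize}
\item[(a)] $(n-k-d)^5\ln(n-k)=o(\ln n)$;
\item[(b)] $d\le(\ln n)^{1/12}$ and $n-k=o(n/d^3)$;
\item[(c)] $\Lambda\ln(2d)=o(\ln n)$.
\end{itemize}
\end{thm}

\begin{proof}
The lower bound is Proposition \ref{lower}. By Proposition \ref{reduce}, the upper bound follows if
\[
C(n,b,d)\le(1+o(1))\Lambda+o(d\ln n).
\]
Under (a) this is given by Corollary \ref{EH}, and under (b) by Theorem \ref{allb}.

Assume (c). By \eqref{lam} we have $b\ge n/\ln n$ for large $n$, and so $d^4=o(b)$. Divide the population into $n'$ groups of at most $\lfloor b/(2d^2)\rfloor$ items, with $n'$ as small as possible. Then $2d^2\le n'\le(2d^2+2)n/b$ for large $n$. Any $d$ items lie in at most $d$ groups, and any $2d^2$ groups contain at most $b$ items. By \eqref{greedy} and \eqref{lam},
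\[
C(n,b,d)\le C(n',2d^2,d)\le\bigl(1+d\ln(2d^2)\bigr)\Bigl(\frac{n'}{2d^2-d}\Bigr)^d=O\bigl(\Lambda\,d\ln(2d)\bigr).
\]
This is $o(d\ln n)$, as required.
\end{proof}

\begin{cor}\label{allk}
If $d\ln(2d)=o(\ln\ln n)$, then \eqref{formula} holds uniformly for $1\le k\le n-d$.
\end{cor}

\begin{proof}
Along a subsequence on which $\Lambda\le\sqrt{\ln n}$, condition (c) holds. Along a subsequence on which $\Lambda>\sqrt{\ln n}$, inequality \eqref{lam} gives $\ln(en/b)\ge(\ln\ln n)/(2d)$. Then $\ln(en/b)/\ln(2d)\to\infty$, so condition (b) holds.
\end{proof}

The restriction on $d$ in Corollary \ref{allk} cannot be relaxed by much. Let $n$ be even, $k=b=n/2$ and $d=\lceil2\log_2\ln n\rceil$. The right-hand side of \eqref{formula} is then $(1+o(1))2^d$. On the other hand, Sch\"onheim's inequality \cite{Sch} states that
\[
C(n,b,d)\ge\Bigl\lceil\frac nb\,C(n-1,b-1,d-1)\Bigr\rceil .
\]
Since $(n-i)/(b-i)>2$ for $1\le i<d$, iterating it gives $C(n,b,d)\ge2(2^d-1)$. Hence $M^{[k]}(d,n)\ge2^{d+1}-3$ by Proposition \ref{reduce}. The same example shows that Theorem \ref{allb} needs some upper bound on $b$.

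We have not tried to optimize the exponent $5$ in Theorem \ref{main}. The number of coordinates in Step 2 grows as a power of $r$, so our argument does not reach ground sets of size polynomial in $b$ when $r$ is large. We expect that such ground sets suffice.

\begin{conj}
There is a constant $c>0$ such that $C(n,b,d)\sim\Lambda$ uniformly for $1\le d\le b\le n^c$.
\end{conj}

\end{document}
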